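\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,paralist,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{clm}{Claim}
\newtheorem*{theorem*}{Theorem}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\conv}{conv}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\bk}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{On the complexity of hidden quantum satisfiability:\\ a transfer theorem for the worst violated oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
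\maketitle

\begin{abstract}
How much harder does a satisfiability problem become when its constraints cannot be seen? In the trial and error model of Arad, Bouland, Grier, Santha, Sundaram and Zhang (MFCS '16), an algorithm proposes a probability distribution or a mixed quantum state, and a failed trial reveals only the index of the most violated constraint. We prove a transfer theorem for this model. For classical or quantum constraints of constant locality, any algorithm that approximately minimizes the worst violation of \emph{visible} constraints, and reports the local marginals of its answer, yields an algorithm for \emph{hidden} constraints. The reduction is deterministic and has polynomial overhead, and it loses an inverse polynomial in the promise and in the guarantee. It allows repeated constraints, unknown strengths and supports, frustration, and an oracle that errs adversarially by a small enough inverse polynomial. With such an oracle we solve satisfiable instances of hidden 1QSAT and hidden 2QSAT to precision $\epsilon$ in time polynomial in the instance size and $1/\epsilon$, the latter by a randomized algorithm that works on every interaction graph.
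\end{abstract}

\section{Introduction}

Algorithms for constraint satisfaction ordinarily begin by reading the constraints. An experimenter who is tuning a physical system may be unable to do so. She can prepare a state and see which of several checks fares worst, without knowing what that check measures or where it acts. The trial and error model of Bei, Chen and Zhang~\cite{BCZ13} describes such situations, and it raises the following question:
\begin{center}
\emph{Is the name of the worst violated constraint as useful as the whole instance?}
\end{center}
The name of an \emph{arbitrary} violated constraint is not. With that feedback even 1SAT is NP-hard~\cite{IKQSS}. Arad et al.~\cite{ABGSSZ} therefore let a trial be a probability distribution or a density matrix, and let the oracle name a constraint with the largest expected violation. They gave separate algorithms for several problems of locality one and two, most of them under additional restrictions.

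We show that for local constraints in their model the answer is yes, up to polynomial overhead and inverse polynomial error. The reduction does not learn the hidden instance, which is impossible in general.

\subparagraph*{Relation to prior work.}
Arad et al.~\cite{ABGSSZ} solve hidden 1SAT, and hidden 2SAT without repeated clauses, in polynomial time. For hidden quantum 1SAT (1QSAT) with $n$ qubits and $m$ projectors they need time $(mn)^{O(\log(1/\epsilon))}$ to reach precision $\epsilon$. For hidden 2QSAT they learn the projectors, provided that no pair of qubits carries two of them and that the interaction graph is not star-like. To pass from learning to solving they need exponential precision, which a physical oracle cannot supply, and they ask whether inverse polynomial precision is enough. We know of no published improvement of these results.

Ivanyos et al.~\cite{IKQSS} prove transfer theorems for oracles that name an arbitrary violated constraint. There the hidden problem corresponds to a visible problem over a larger family of constraints, which is often NP-hard. Our reduction stays within the original family.

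The closest technique is that of Bei, Chen and Zhang~\cite{BCZ15}, who solve a hidden linear program when the oracle names the furthest violated half-space. They run the ellipsoid method in the space of instances and compare the oracle's answers with those predicted by the center of the ellipsoid. We borrow this idea. Their theorem uses an exact oracle, trials anywhere in $\R^n$, and a non-degeneracy condition that makes the instance recoverable from its Voronoi diagram. None of these is available here. Results on best response oracles~\cite{HLP} and inexact first-order oracles~\cite{KMJB} assume that the content of the reported constraint is known, at least approximately.

\subparagraph*{Our Results.}
A \emph{term} is an operator $0\preceq h\preceq\I$, and its violation in the state $\rho$ is $\Tr(h\rho)$. Classical constraints are the diagonal terms. Our main result is Theorem~\ref{thm:transfer}, whose quantum form is Theorem~\ref{thm:local}.

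\begin{theorem*}[Informal statement]
Fix $k$, and let $\cC$ be an explicit list of $k$-local terms. Suppose that an algorithm, given a sublist whose violations can all be kept below $a$, finds a state that keeps them below $b$, together with its $k$-qubit marginals. Consider $m$ hidden terms, each close to a member of $\cC$, whose violations can all be kept below $a-2\delta$. Then $\poly(n,m,|\cC|,1/\delta)$ trials, steps and calls to the algorithm suffice to propose a state that keeps them below $b+4\delta$. The closeness to $\cC$ and the accuracy of the oracle need only be $1/\poly(n,m,1/\delta)$.
\end{theorem*}

Taking $\cC$ to be a net of all $k$-local terms covers every hidden $k$-local Hamiltonian. Smaller lists transfer algorithms for special families, including approximation algorithms (Section~\ref{sec:classical}). For the two quantum problems of~\cite{ABGSSZ} we obtain the following.

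\begin{theorem*}[Informal statement]
Given an oracle of accuracy $1/\poly(n,m,1/\epsilon)$, a satisfiable hidden instance can be solved to precision $\epsilon$ in time $\poly(n,m,1/\epsilon)$,
\begin{inparaenum}[(a)]
\item deterministically if it is a 1QSAT instance, and
\item with bounded error if it is a 2QSAT instance.
\end{inparaenum}
The terms may repeat and may have any ranks, strengths and interaction graph.
\end{theorem*}

Part (b) needs an algorithm for visible 2QSAT that tolerates inverse polynomial errors in the clauses of a satisfiable instance. We supply one in Section~\ref{sec:2qsat}. We make no claim there about instances that are only promised to have small ground energy. Our trials are correlated mixtures, also in the classical case, where the algorithms of~\cite{ABGSSZ} use only product distributions. The exponent of $1/\epsilon$ grows exponentially with $k$, and Proposition~\ref{prop:lower} shows that it must.

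The transfer theorem rests on two observations. First, when the oracle contradicts a predicted index, either the ellipsoid shrinks or the predicted constraint was nearly the worst one anyway. This deals with repetitions and noise together. Second, although we cannot propose the unknown solution, we can propose a small step towards \emph{any} list of marginals, even an inconsistent one. Guessing only the constraint that is worst after a step towards the solution, we compute a visible instance that has this solution and contains every hidden constraint that currently obstructs progress.

\section{Notations and Preliminaries}

\subparagraph*{Constraint systems.}
Violations are affine functions of the expectation values of a few observables, so we work directly with these values. A \emph{constraint system} consists of
\begin{itemize}
\item a convex set $K\subseteq[-1,1]^D$ that contains the signed unit vectors $\pm e_1,\dots,\pm e_D$, and
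\item a \emph{catalog} $\cC$, which is an explicit finite list of rational affine functions $c:\R^D\to\R$ with $c(K)\subseteq[0,1]$.
\end{itemize}
Each trial has a \emph{profile} $x\in K$, and we identify the two. We assume that trials with profiles $\pm e_i$ are available, and that any convex combination of available trials can be proposed. The values of $c$ at $0$ and at the $e_i$ show that its $D+1$ coefficients lie in $[-1,1]$.

\subparagraph*{Hidden instances.}
A hidden instance is a sequence $h_1,\dots,h_m\in\cC$, possibly with repetitions. Its worst violation is
\[
f(x):=\max_{j\in[m]}h_j(x).
\]
The algorithm knows $m$ and $\cC$. On a trial $x$, a \emph{$\tau$-accurate oracle} either accepts, which ends the computation, or returns an index $j$ with $h_j(x)\ge f(x)-\tau$. It may choose $j$ adversarially, using the whole history. The oracle has \emph{threshold} $t$ if it accepts at least the trials with $f(x)\le t$.

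\subparagraph*{Solvers.}
Let $W\subseteq K$ be a set of witnesses. An \emph{$(a,b)$-solver for $W$} receives a sublist $\cG\subseteq\cC$ and always returns a trial $y\in K$ with its rational profile. If some $x^*\in W$ has $c(x^*)\le a$ for all $c\in\cG$, then the answer must have $c(y)\le b$ for all $c\in\cG$. Algorithms that minimize a weighted average give solvers by a standard argument.

\begin{lemma}\label{lem:mw}
Suppose an algorithm returns a trial $y$ for every convex combination $\bar c$ of members of $\cC$, and $\bar c(y)\le b$ whenever $\bar c(x^*)\le a$ for some $x^*\in W$. Then $O(\delta^{-2}\log(2|\cC|))$ calls to it implement an $(a,b+\delta)$-solver for $W$.
\end{lemma}
\begin{proof}
The multiplicative weights rule~\cite{FS} chooses convex combinations $\bar c_1,\dots,\bar c_T$ of $\cG$, each depending on the earlier answers $y_t$, so that $\frac1T\sum_t c(y_t)\le\frac1T\sum_t\bar c_t(y_t)+\delta$ for all $c\in\cG$, with $T$ as stated. A witness for $\cG$ is a witness for every $\bar c_t$. Return $\frac1T\sum_t y_t$.
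\end{proof}

\subparagraph*{Shallow cuts.}
We use the shallow-cut ellipsoid method~\cite[Section 3.3]{GLS}. Let $E\subset\R^N$ be an ellipsoid with center $\hat g$, let $L\neq0$ be a linear functional, and put $w=\max_{g\in E}L(g-\hat g)$. One can compute an ellipsoid of volume $e^{-\Omega(1/N)}\operatorname{vol}(E)$ that contains
\begin{equation}\label{eq:cut}
\{g\in E:\ L(g-\hat g)\ge -w/(2N)\}.
\end{equation}
Starting from a ball of radius $2N$, any $T$ such steps can be performed in polynomial time, with ellipsoids of encoding length $\poly(N,T)$.

\section{The transfer theorem}\label{sec:transfer}

Arad et al.\ point out that repeated clauses obstruct learning. In fact repetitions make \emph{any} two instances indistinguishable until a trial is accepted.

\begin{prop}
Given two instances with $m$ constraints each, one can repeat every constraint $m$ times and choose the indices so that a single rule for answering is $0$-accurate for both.
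\end{prop}
\begin{proof}
Let the index $(i,j)$ denote constraint $i$ in the first instance and constraint $j$ in the second. Answer with the pair of the two worst violated indices.
\end{proof}

Nevertheless, a solver for visible instances is all that is needed.

\begin{theorem}\label{thm:transfer}
Let $(K,\cC)$ be a constraint system with an $(a,b)$-solver for $W$. Let $0<\delta<1$ and
\[
\tau=\frac{\delta^3}{80\,mD^2}.
\]
Suppose a hidden instance has $f(x^*)\le a-\delta$ for some $x^*\in W$, and is accessed through a $\tau$-accurate oracle. There is a deterministic algorithm which, unless the oracle accepts earlier, proposes a convex combination $x$ of outputs of the solver with $f(x)\le b+3\delta$. Its numbers of trials, solver calls and steps are polynomial in $m$, $D$, $1/\delta$ and the encoding lengths of $\cC$, $a$, $\delta$ and the solver's outputs.
\end{theorem}

The algorithm does not need to test membership in $K$. Throughout the proof we use the parameters
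\[
N=m(D+1),\qquad r=\frac{\delta}{D},\qquad \gamma=\frac{\delta^2}{2D},\qquad \sigma=\frac{\delta^3}{8D}.
\]
They satisfy
\begin{equation}\label{eq:param}
(4N+1)\tau\le\sigma,\qquad \gamma+\sigma\le r\delta,\qquad \gamma\delta/2=2\sigma.
\end{equation}

\subparagraph*{Testing a prediction.}
We view a tuple $g=(g_1,\dots,g_m)$ of affine functions as a point of $\R^N$. The hidden instance is a point $h\in[-1,1]^N$. The algorithm keeps an ellipsoid $E\subset\R^N$, initially the ball of radius $2N$ about the origin. Its center $\hat g$ defines the explicit polyhedra
\[
C_j:=\{z\in\R^D:\ \hat g_j(z)\ge\hat g_i(z)\text{ for all }i\in[m]\},
\]
which cover $\R^D$. On $C_j$ we predict that constraint $j$ is the worst. The following procedure checks this prediction at an available trial $z\in C_j$.

\medskip\noindent\textbf{Test$(z,j)$}
\begin{itemize}
\item Propose $z$ and receive an index $i$. Put $L(g)=g_i(z)-g_j(z)$ and $w=\max_{g\in E}L(g-\hat g)$.
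\item If $w\le4N\tau$, the test \emph{passes}. Otherwise it \emph{fails}, and $E$ is replaced by the smaller ellipsoid containing~\eqref{eq:cut}.
\end{itemize}
Note that a test can pass even though $i\ne j$.

\begin{lemma}\label{lem:test}
In any execution, $O(N^2\log(N/\tau))$ tests fail. If \textup{\textbf{Test}}$(z,j)$ passes, then $f(z)\le h_j(z)+\sigma$.
\end{lemma}
\begin{proof}
We claim that $E$ always contains the cube of points $g$ with $\|g-h\|_\infty\le\tau/(2D+2)$. This holds initially. In a test we have $L(h)\ge-\tau$ by the accuracy of the oracle, and $L(\hat g)\le0$ because $z\in C_j$. Since $z\in[-1,1]^D$, a point $g$ of the cube has $|L(g)-L(h)|\le\tau$. Hence $L(g-\hat g)\ge-2\tau$. If the test fails, then $-2\tau>-w/(2N)$, so the cube survives the cut. Comparing its volume with that of the initial ball bounds the number of failures.

If the test passes, then $h\in E$ gives $L(h)\le L(\hat g)+w\le4N\tau$. Therefore
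\[
f(z)\le h_i(z)+\tau\le h_j(z)+(4N+1)\tau\le h_j(z)+\sigma.\qedhere
\]
\end{proof}

\subparagraph*{One round.}
The algorithm also keeps the set $Y$ of all outputs of the solver so far, beginning with its output on the empty list. Let $P=(1-\delta)\conv(Y)$, which lies in $K$ because $0\in K$. Scaling changes violations only slightly:
\begin{equation}\label{eq:shrink}
|c((1-\delta)x)-c(x)|=\delta\,|c(0)-c(x)|\le\delta\qquad(c\in\cC,\ x\in K).
\end{equation}
For $p\in P$ and an \emph{arbitrary} $y\in[-1,1]^D$, put
\[
z(p,y):=(1-r)p+ry.
\]
This is an available trial even if $y\notin K$. Indeed, it gives total weight at most $1-\delta$ to members of $Y$ and total weight $r\|y\|_1\le\delta$ to the vectors $\pm e_i$, and the remaining weight goes to $0=\frac12e_1+\frac12(-e_1)$.

A round consists of the two steps below, with $P$ fixed at its start. As soon as a test fails, the round is abandoned and a new one begins. Thus the cells $C_j$ do not change during a completed round.

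\medskip\noindent\textbf{Step 1.} For every $j\in[m]$ with $P\cap C_j\ne\emptyset$ and every $c\in\cC$:
\begin{itemize}
\item Find a minimizer $p$ of $c$ over $P\cap C_j$, and call it a \emph{base point}.
\item Run \textbf{Test}$(p,j)$, and also propose $p/(1-\delta)\in\conv(Y)$.
\end{itemize}

\noindent\textbf{Step 2.} For every base point $p$ of this round, every $j\in[m]$ and every $c\in\cC$:
\begin{itemize}
\item Form the polytope
\[
R=\{y\in[-1,1]^D:\ z(p,y)\in C_j,\ \ c(y)\le a-\delta\},
\]
and skip this triple if $R$ is empty.
\item For every $c'\in\cC$, find a maximizer $y$ of $c'$ over $R$ and run \textbf{Test}$(z(p,y),j)$.
\item Call the solver on $\cG=\{c'\in\cC:\ \max_R c'\le a\}$ and add its output to $Y$.
\end{itemize}
All these optimizations are explicit linear programs. Most choices of $j$ and $c$ are useless, but they do no harm, since they can only enlarge $Y$. We now identify a useful choice in each step.

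\begin{lemma}\label{lem:step1}
In a completed round, some base point $p$ has $f(p)\le\min_Pf+\sigma$.
\end{lemma}
\begin{proof}
Let $p_0$ minimize $f$ over $P$. Choose $j$ with $p_0\in C_j$, and take $c=h_j$. The resulting base point passed its test, so $f(p)\le h_j(p)+\sigma\le h_j(p_0)+\sigma\le f(p_0)+\sigma$.
\end{proof}

Call a hidden constraint $h_i$ \emph{active} at $p$ if $h_i(p)\ge f(p)-\gamma$.

\begin{lemma}\label{lem:step2}
For every base point $p$ of a completed round, Step 2 adds to $Y$ a trial $y^\circ$ such that $h_i(y^\circ)\le b$ for all $h_i$ that are active at $p$.
\end{lemma}
\begin{proof}
Choose $j$ with $z(p,x^*)\in C_j$, and take $c=h_j$. Then $x^*\in R$. By the definition of $\cG$, every $c'\in\cG$ has $c'(x^*)\le a$. The solver's promise therefore holds, and it remains to show that $\cG$ contains every active $h_i$.

Let $y$ be the maximizer over $R$ found for $c'=h_i$. Its test passed, so $h_i(z(p,y))\le h_j(z(p,y))+\sigma$. Expanding both sides gives
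\[
r\,h_i(y)\ \le\ r\,h_j(y)+(1-r)\bigl(h_j(p)-h_i(p)\bigr)+\sigma\ \le\ r(a-\delta)+\gamma+\sigma\ \le\ ra.
\]
Here we used $y\in R$, the bound $h_j(p)\le f(p)\le h_i(p)+\gamma$, and~\eqref{eq:param}. Hence $h_i\in\cG$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Run the algorithm until $\lceil1/\sigma\rceil+1$ rounds have been completed. Consider a completed round and the base point $p$ of Lemma~\ref{lem:step1}. If $f(p)\le b+2\delta$, then by~\eqref{eq:shrink} the trial $p/(1-\delta)$ is the one we want.

Otherwise, take $y^\circ$ from Lemma~\ref{lem:step2} and put
\[
q=(1-\delta)y^\circ,\qquad p'=(1-\gamma/2)\,p+(\gamma/2)\,q.
\]
An active constraint has $h_i(q)\le b+\delta<f(p)-\delta$, so $h_i(p')\le f(p)-\gamma\delta/2$. An inactive one has $h_i(p')\le h_i(p)+\gamma/2\le f(p)-\gamma/2$. Consequently
\[
f(p')\le f(p)-2\sigma\le\min_Pf-\sigma.
\]
The point $p'$ belongs to the polytope $P$ of every later round. So each completed round either proposes the desired trial or lowers $\min_Pf$ by $\sigma$. Since $0\le f\le1$ on $K$, the second case occurs at most $1/\sigma$ times.

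Lemma~\ref{lem:test} bounds the number of abandoned rounds. Each round uses $O(m^2|\cC|^3)$ linear programs, trials and solver calls. The data of the programs in Step 1 come from the input, the solver's outputs and the center of $E$, and those in Step 2 involve one base point in addition. All of them have polynomial encoding length.
\end{proof}

A randomized solver can be used as well. Its answer can be checked against $\cG$, so repetition makes its failure probability exponentially small on every call where the promise holds.

\section{Hidden classical constraints}\label{sec:classical}

Consider constraints on at most $k$ of the variables $s_1,\dots,s_n\in\{\pm1\}$, with $k$ constant. The profile of a distribution lists the expectations of the monomials of degree $1$ to $k$. Conditioning the uniform distribution on the value of one monomial gives the profiles $\pm e_i$, so this is a constraint system with $D=O(n^k)$. A larger fixed domain is handled by encoding each variable in bits through a surjection.

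\begin{corollary}
Let $\Gamma$ be a finite constraint language whose satisfiable instances can be solved in polynomial time. Suppose that correlated trials are allowed, and that the oracle has a small enough accuracy $1/\poly(n,m)$ and accepts exactly the trials with $f=0$. Then satisfiable hidden instances over $\Gamma$, with repetitions, can be solved in deterministic polynomial time.
\end{corollary}
\begin{proof}
Let $\cC$ list all constraints over $\Gamma$, let $W$ be the set of assignments, and put $a=\delta=1/(4m)$. An assignment with all violations at most $a$ is satisfying, so the given algorithm is an $(a,0)$-solver. If a trial is accepted, any assignment in its support is a solution. Otherwise Theorem~\ref{thm:transfer} gives a mixture of members of $Y$ whose violations sum to at most $3m\delta<1$. One of these members satisfies the instance, and we propose them all.
\end{proof}

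Approximation guarantees transfer in the same way. For example, suppose that some distribution over cuts separates every edge of a hidden graph with probability at least a given $p$. Apply Lemma~\ref{lem:mw} to the Goemans--Williamson algorithm~\cite{GW} with $a=1-p+\delta$. Theorem~\ref{thm:transfer} then produces a trial that separates every hidden edge with probability at least $0.878\,p-5\delta$.

\section{Quantum SAT Preliminaries}

\subparagraph*{States and profiles.}
A $k$-local term on $n$ qubits is an operator $0\preceq h\preceq\I$ that acts on at most $k$ of them. The profile of a state $\rho$ lists the values $\Tr(\rho V)$, where $V$ ranges over the Pauli strings of weight $1$ to $k$. For constant $k$ there are $D=O(n^k)$ such strings, and $\Tr(h\rho)$ is an affine function of the profile. The state $(\I\pm V)/2^n$ is a mixture of product states and has profile $\pm e_V$. Thus every list of $k$-local terms with rational entries is the catalog of a constraint system.

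A one-qubit state with \emph{Bloch vector} $x\in\R^3$ is $\frac12(\I+x\cdot\vec V)$, where $\vec V$ is the triple of Pauli matrices. It is pure if $|x|=1$. A \emph{paired state} is a tensor product of pure states on blocks of one or two qubits. We use the following theorem of Chen, Chen, Duan, Ji and Zeng~\cite[Theorem 2]{CCDJZ}: if some state has violation zero on each of a collection of $2$-local qubit terms, then some paired state does. They state it for projectors, which suffices because only the kernels matter.

\subparagraph*{Hidden QSAT.}
A hidden $k$-local Hamiltonian is a sequence $h_1,\dots,h_m$ of arbitrary $k$-local terms, with $f(\rho)=\max_j\Tr(h_j\rho)$. It is \emph{satisfiable} if $f$ vanishes on some state. Accuracy and threshold are defined as before. To \emph{solve} a satisfiable instance to precision $\epsilon$ is to get a trial accepted by any oracle of threshold $\epsilon$ and of the stated accuracy.

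The oracle of~\cite{ABGSSZ} is $0$-accurate and accepts when the total energy is at most $m\epsilon$, so it has threshold $\epsilon$. (Our $\epsilon$ is their $\epsilon^2$.) It never accepts on their \textsc{no} instances, so our algorithms also decide their promise problem. An experimenter can implement a $\tau$-accurate oracle with high probability by measuring the terms on $\poly(m,1/\tau)$ copies of the trial.

\section{Hidden local Hamiltonians}

\begin{theorem}\label{thm:local}
Fix $k$, let $0<\delta<1$, and put $\tau=\delta^3/(240\,mD^2)$. Let $\cC$ be a catalog of $k$-local terms with an $(a,b)$-solver for $W$. Suppose that every hidden term is within operator norm $\tau$ of a member of $\cC$, that some state in $W$ has $f\le a-2\delta$, and that the oracle is $\tau$-accurate. Then, with the resources of Theorem~\ref{thm:transfer} and unless the oracle accepts earlier, one can propose a state with $f\le b+4\delta$.
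\end{theorem}
\begin{proof}
In the analysis, replace each $h_j$ by a member $c_j$ of $\cC$ within distance $\tau$. The oracle is $3\tau$-accurate for $c_1,\dots,c_m$, and the witness violates each $c_j$ by at most $a-\delta$. Theorem~\ref{thm:transfer} gives a trial that violates each $c_j$ by at most $b+3\delta$, and hence each $h_j$ by at most $b+4\delta$.
\end{proof}

The condition on $\cC$ holds for \emph{every} hidden $k$-local Hamiltonian if we use the \emph{full catalog}. This consists, for each set of $k$ qubits, of all terms whose entries lie on a sufficiently fine rational grid. For fixed $k$ it has $O(n^k\tau^{-4^k})$ members.

In particular, suppose we can find a state, with its marginals, within $\delta$ of the ground energy of any visible convex combination of $k$-local terms. Lemma~\ref{lem:mw} gives an $(a,a+2\delta)$-solver for every $a$. So for any hidden $k$-local Hamiltonian and any given $t\ge\min f$, we can propose a state with $f\le t+8\delta$ at polynomial overhead. Conversely, the oracle can be simulated on such trials when the terms are visible.

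The next proposition shows that an exponent $2^{\Omega(k)}$ is unavoidable, and that the accuracy of the oracle has to improve with the desired precision.

\begin{prop}\label{prop:lower}
Let $\epsilon\le1/3$, and let the oracle accept exactly when $f\le\epsilon$. An algorithm that solves all satisfiable instances with probability at least $1/2$ needs
\begin{enumerate}[(a)]
\item at least $\frac12\epsilon^{-(2^k-1)}$ trials for a single $k$-local projector and a $0$-accurate oracle, and
\item at least $2^{n-1}$ trials for $n$ one-qubit terms and a $3\epsilon$-accurate oracle.
\end{enumerate}
\end{prop}
\begin{proof}
In both cases the oracle answers every rejected trial with the index $1$. It is then enough to bound the probability that a fixed trial $\rho$ is accepted on a random instance.

(a) Take $h_1=\I-\bk\phi$ for a Haar random state $\phi$ of $k$ qubits, and regard $\rho$ as a state of these qubits. Let $\ell$ be its top eigenvalue, and let $F$ be the squared overlap of $\phi$ with a corresponding eigenvector. Acceptance implies $\ell\ge1-\epsilon$ and $\ell F+(1-\ell)(1-F)\ge1-\epsilon$, and hence $F\ge1-\epsilon$. This event has probability $\epsilon^{2^k-1}$.

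(b) Take $h_j=3\epsilon\bk{s_j}$ on qubit $j$, for a uniform $s\in\{0,1\}^n$. All violations lie in $[0,3\epsilon]$, so the answer $1$ is always permitted. A given state is accepted for at most one $s$.
\end{proof}

\section{Hidden Quantum 1SAT}

\begin{theorem}
Let $0<\epsilon<1$, and suppose the oracle is $\tau$-accurate for a small enough $\tau=\Theta(\epsilon^3/(mn^2))$. Every satisfiable hidden $1$-local instance can be solved to precision $\epsilon$ in deterministic time $\poly(n,m,1/\epsilon)$. More generally, for any hidden $1$-local instance and any given $t\ge\min f$, an oracle of threshold $t+\epsilon$ can be made to accept in this time.
\end{theorem}
\begin{proof}
Put $\delta=\epsilon/7$ and $a=t+2\delta$, and let $W$ contain all states. For a visible list of one-qubit terms, search a net of the Bloch ball at each qubit for a point whose worst violation is within $\delta$ of the optimum, and return the product of these points. This is an $(a,a+\delta)$-solver. Theorem~\ref{thm:local}, with the full catalog and $D=3n$, gives a trial with $f\le a+5\delta=t+\epsilon$.
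\end{proof}

\section{Hidden Quantum 2SAT}\label{sec:2qsat}

\begin{theorem}\label{thm:2qsat}
There is a constant $C$ such that the following holds for $n\ge2$ and $0<\epsilon\le1/2$. Given an oracle of accuracy $(\epsilon/n)^C/m$, every satisfiable hidden $2$-local instance can be solved to precision $\epsilon$, with probability at least $2/3$, in time $\poly(n,m,1/\epsilon)$. All trials are mixtures of paired states.
\end{theorem}

The lists that our reduction passes to the solver are only approximately satisfiable, so the exact algorithms of~\cite{Bra,ASSZ,dBG} do not apply to them. We need the following substitute, which is in the spirit of Zwick's robust algorithm for 2SAT~\cite{Zwick}.

\begin{lemma}\label{lem:paired}
Let $0<\eta\le1/4$, and let $\cG$ be a visible list of $2$-local terms such that some paired state violates each by at most $\eta$. In time $\poly(n,|\cG|,1/\eta)$ one can find, with probability at least $1/2$, a paired state that violates each by $O(n^{16}\eta^{1/3}\log^3(1/\eta))$.
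\end{lemma}

By the theorem of Chen et al., the hypothesis holds whenever $\cG$ is termwise within $\eta$ of a satisfiable instance. This is the situation in the precision question of~\cite{ABGSSZ}. We assign each term to a pair of qubits containing its support, and first treat witnesses without entanglement.

\begin{lemma}\label{lem:product}
Let $0<\eta\le1/4$, and suppose that a product of possibly mixed one-qubit states violates each term of $\cG$ by at most $\eta$. In time $\poly(n,|\cG|,1/\eta)$ one can find, with probability at least $1/2$, a pure product state that violates each by $O(n^{16}\eta\log^3(1/\eta))$.
\end{lemma}

The algorithm for Lemma~\ref{lem:product} has three steps:
\begin{enumerate}[(A)]
\item solving the basic semidefinite relaxation~\cite{Rag} of a discretized problem,
\item applying an invertible map to each qubit so that its average state becomes $\I/2$, and
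\item rounding in the new coordinates by a Gaussian projection.
\end{enumerate}
The normalization in (B) is a version of the radial isotropic position of Tyler~\cite{Tyler} and Forster~\cite{Forster}, or of the conformal barycenter~\cite{DE}. The projection in (C) follows~\cite{GW,BOV,GP}.

\medskip\noindent\textbf{Step A.}
Let $S$ be a set of $O(\eta^{-3})$ one-qubit states, each at least $\eta\I$, such that every one-qubit state is within trace distance $2\eta$ of a member of $S$. Some product of members of $S$ violates each term by at most $5\eta$.

A \emph{vector solution} is a real positive semidefinite matrix $G$ indexed by $[n]\times S$ with the following block structure. The block $(u,u)$ is diagonal and holds a distribution $\mu_u$ on $S$. For $u\ne v$, the block $(u,v)$ is a distribution $\mu_{uv}$ on $S\times S$ with marginals $\mu_u$ and $\mu_v$. Put
\[
\bar\rho_{uv}=\E_{(\rho,\rho')\sim\mu_{uv}}\,\rho\otimes\rho'.
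\]
The \emph{value} of $G$ is the maximum of $\Tr(c\,\bar\rho_{uv})$ over all $c\in\cG$, where $\{u,v\}$ is the pair of $c$. It is a convex function of $G$.

For each qubit $u$, find a vector solution $G^u$ of value at most $6\eta$ in which $\mu_u$ is concentrated on a single state $\rho_u$. To do so, try every $\rho_u\in S$ and minimize the value to within $\eta$ by semidefinite programming. Then draw $w_1,\dots,w_n$ independently and uniformly from $[1,2]$, and set
\[
\bar w=\sum_uw_u,\qquad G=\frac1{\bar w}\sum_uw_uG^u.
\]
From now on $\mu_u$, $\mu_{uv}$ and $\bar\rho_{uv}$ refer to this $G$, which has value at most $6\eta$.

\medskip\noindent\textbf{Step B.}
For each $u$, let $Q_u$ minimize
\[
\Phi_u(Q)=\bar w\;\E_{\rho\sim\mu_u}\log\Tr(Q\rho)
\]
over the positive definite $2\times2$ matrices of determinant one. (Logarithms are natural.) For $\rho\in S$, let $\bb_u(\rho)$ be the Bloch vector of
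\[
\tilde\rho=Q_u^{1/2}\rho\,Q_u^{1/2}/\Tr(Q_u\rho),
\]
and put $M_u=\E_{\mu_u}\bb_u\bb_u^T$. The random weights prevent $\bb_u$ from concentrating on two antipodal points, as the next claim shows.

\begin{clm}\label{clm:iso}
The minimizer $Q_u$ exists and is unique, and $\E_{\mu_u}\bb_u=0$. With probability at least $9/10$, every $u$ has $M_u\preceq(1-\lambda)\I$, where $\lambda=1/(100\,n^2\log(1/\eta))$.
\end{clm}
\begin{proof}
We have $\Tr(Q\rho)\ge\eta\Tr Q$ for $\rho\in S$, and $\Phi_u(\I)=0$. So a minimizer exists and has $2\le\Tr Q_u\le1/\eta$. It follows that
\begin{equation}\label{eq:range}
|\log\Tr(Q_u\rho)|\le\log(1/\eta)\qquad(\rho\in S).
\end{equation}
Every competitor can be written uniquely as $Q=Q_u^{1/2}\exp(\xi\cdot\vec V)Q_u^{1/2}$ with $\xi\in\R^3$. For $\bb=\bb_u(\rho)$,
\[
\log\frac{\Tr(Q\rho)}{\Tr(Q_u\rho)}=\log\Bigl(\cosh|\xi|+\frac{\xi\cdot\bb}{|\xi|}\sinh|\xi|\Bigr)=\xi\cdot\bb+\tfrac12\bigl(|\xi|^2-(\xi\cdot\bb)^2\bigr)+O(|\xi|^3).
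\]
Since $|\bb|<1$, this is strictly convex on each line through $\xi=0$, which gives uniqueness. The gradient of $\Phi_u$ at $\xi=0$ is $\bar w\,\E\bb_u$ and must vanish. The Hessian is $\bar w(\I-M_u)\succ0$.

Let $J_u=(\I-M_u)^{-1}$ and $\bb_0=\bb_u(\rho_u)$, and vary $w_u$ with the other weights fixed. The function $\partial\Phi_u/\partial w_u=\log\Tr(Q\rho_u)$ has gradient $\bb_0$ at $\xi=0$. By the implicit function theorem the minimizer moves with velocity $-J_u\bb_0/\bar w$ in the coordinates $\xi$. Thus
\[
\frac{d}{dw_u}\log\Tr(Q_u\rho_u)=-\frac{\bb_0^TJ_u\bb_0}{\bar w}.
\]
Integrating over $[1,2]$, and using~\eqref{eq:range} and $\bar w\le2n$, gives $\E_w\,\bb_0^TJ_u\bb_0\le4n\log(1/\eta)$.

Moreover $\mu_u(\rho_u)\ge1/(2n)$, so $\I-M_u\succeq(\I-\bb_0\bb_0^T)/(2n)$. Taking the trace against $J_u$ yields $\Tr J_u\le6n+\bb_0^TJ_u\bb_0$. Hence $\E_w\sum_u\Tr J_u\le10\,n^2\log(1/\eta)$, and Markov's inequality finishes the proof.
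\end{proof}

Assume from now on that the conclusion of Claim~\ref{clm:iso} holds.

\medskip\noindent\textbf{Step C.}
Draw a centered Gaussian vector $(\zeta_{u,\rho})$ with covariance $G$, and independent standard Gaussian vectors $\zeta'_u\in\R^3$. Set
\[
\bg_u=\sum_{\rho\in S}\zeta_{u,\rho}\,\bb_u(\rho)+\sqrt{\frac{1-\Tr M_u}{3}}\;\zeta'_u.
\]
By construction,
\begin{equation}\label{eq:cov}
\E|\bg_u|^2=1,\qquad \E\,\bg_u\bg_v^T=\E_{\mu_{uv}}\bb_u\bb_v^T\quad(u\ne v).
\end{equation}
Let $\pi_u$ be the pure state with Bloch vector $\hat\bg_u=\bg_u/|\bg_u|$, and let $B_u=Q_u^{-1/2}/\|Q_u^{-1/2}\|$. Output the product of the pure states
\[
\omega_u=B_u\pi_uB_u/\Tr(B_u\pi_uB_u).
\]

\begin{clm}\label{clm:round}
Let $\kappa=\lambda/(300\,n^2)$. There is an event $\cE$ of probability at least $4/5$ such that, for all $u\ne v$,
\[
\E\,[\mathbf 1_\cE\;\omega_u\otimes\omega_v]\ \preceq\ 1600\,n^2\kappa^{-3}\,\bar\rho_{uv}.
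\]
\end{clm}
\begin{proof}
The covariance of $\bg_u$ is $M_u+\frac13(1-\Tr M_u)\I$. It has trace one and largest eigenvalue at most $1-2\lambda/3$, so its second eigenvalue is at least $\lambda/3$. Let $\be_u$ be the Bloch vector of a top eigenvector of $B_u$. The plane orthogonal to $\be_u$ then contains a unit vector $\be'_u$ such that $\be'_u\cdot\bg_u$ has variance at least $\lambda/3$. Let $\cE$ be the event that
\[
(\be'_u\cdot\bg_u)^2\ge\kappa\quad\text{and}\quad|\bg_u|^2\le10n\qquad\text{for all }u.
\]
Each of these $2n$ conditions fails with probability at most $1/(10n)$, by the bound on the Gaussian density or by Markov's inequality. On $\cE$ we have $|\bg_u|^2\ge\kappa$ and
\begin{equation}\label{eq:norm}
\Tr(B_u\pi_uB_u)\ \ge\ \frac{1+\be_u\cdot\hat\bg_u}{2}\ \ge\ \frac{1-(\be_u\cdot\hat\bg_u)^2}{4}\ \ge\ \frac{(\be'_u\cdot\hat\bg_u)^2}{4}\ \ge\ \frac{\kappa}{40n}.
\end{equation}

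We next show that
\begin{equation}\label{eq:dom}
\E\,[\mathbf 1_\cE\;\pi_u\otimes\pi_v]\ \preceq\ \kappa^{-1}\,\E_{\mu_{uv}}\,\tilde\rho\otimes\tilde\rho'.
\end{equation}
Fix a two-qubit vector $\phi$, and choose local bases in which $\phi=\alpha\ket{01}-\beta\ket{10}$ with $\alpha,\beta\ge0$. This rotates the Bloch vectors at each of the two qubits, which preserves~\eqref{eq:cov} and the conclusions of Claim~\ref{clm:iso}. For a product state $\varrho$ with Bloch vectors $x$ and $y$, direct expansion gives
\begin{equation}\label{eq:energy}
4\bra\phi\varrho\ket\phi=(\alpha-\beta)^2(1-x_3y_3)+2\alpha\beta\,(1-x\cdot y)+(\alpha^2-\beta^2)(x_3-y_3).
\end{equation}
First average this over $(x,y)=(\bb_u,\bb_v)$. The last term vanishes, and $\E\,x_3y_3\le1-\lambda$ by Cauchy--Schwarz. With~\eqref{eq:cov} we obtain
\[
4\,\E\bra\phi\tilde\rho\otimes\tilde\rho'\ket\phi\ \ge\ \lambda(\alpha-\beta)^2+\alpha\beta\;\E|\bg_u-\bg_v|^2.
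\]
Now take $(x,y)=(\hat\bg_u,\hat\bg_v)$ in~\eqref{eq:energy}, multiply by $\mathbf 1_\cE$, and average. The last term again vanishes, because $\cE$ is invariant under negating all the Gaussians. On $\cE$,
\[
2(1-\hat\bg_u\cdot\hat\bg_v)\ \le\ \frac{|\bg_u-\bg_v|^2}{|\bg_u||\bg_v|}\ \le\ \kappa^{-1}|\bg_u-\bg_v|^2.
\]
Therefore
\[
4\,\E\,[\mathbf 1_\cE\bra\phi\pi_u\otimes\pi_v\ket\phi]\ \le\ 2(\alpha-\beta)^2+\kappa^{-1}\alpha\beta\;\E|\bg_u-\bg_v|^2.
\]
As $2\le\lambda/\kappa$, this proves~\eqref{eq:dom}.

Finally, conjugate~\eqref{eq:dom} by $B_u\otimes B_v$. The operator $B_u\tilde\rho B_u$ is a multiple of $\rho$ with trace at most one, so the right side becomes at most $\kappa^{-1}\bar\rho_{uv}$. By~\eqref{eq:norm}, the left side becomes at least $(\kappa/40n)^2\,\E[\mathbf 1_\cE\,\omega_u\otimes\omega_v]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
Each $\bar\rho_{uv}$ is invertible. By Claim~\ref{clm:round}, the random variable
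\[
\mathbf 1_\cE\sum_{u<v}\Tr\bigl(\bar\rho_{uv}^{-1}\,\omega_u\otimes\omega_v\bigr)
\]
has expectation at most $3200\,n^4\kappa^{-3}$. With probability at least $9/10$ it is at most $\Lambda=32000\,n^4\kappa^{-3}=O(n^{16}\log^3(1/\eta))$. If $\cE$ also occurs, then $\omega_u\otimes\omega_v\preceq\Lambda\bar\rho_{uv}$ for all pairs, so every term is violated by at most $6\Lambda\eta$. The total failure probability is at most $\frac1{10}+\frac15+\frac1{10}<\frac12$.

Step B is a smooth minimization in three variables. By~\eqref{eq:range}, Claim~\ref{clm:iso} and~\eqref{eq:norm}, all norms, inverse Hessians and reciprocal denominators in a successful run are at most $\poly(n/\eta)$. It therefore suffices to carry out Steps B and C to inverse polynomial precision, and the output can be taken to be rational.
\end{proof}

\subparagraph*{Dealing with entangled pairs.}
The reduction to product states is a quantitative form of an argument in~\cite{CCDJZ}. A noticeably entangled qubit has a marginal of full rank, so the terms joining it to other blocks hardly constrain it.

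\begin{proof}[Proof of Lemma~\ref{lem:paired}]
Put $\theta=\eta^{1/3}$. We may assume $9\theta\le1/4$, since otherwise any state meets the bound. For each pair of qubits, search a net for a product of two mixed states that minimizes, to within $\theta$, the worst violation of the terms assigned to this pair. Call the pair \emph{forced} if the value found exceeds $9\theta$.

Let $\psi$ be the promised paired state, with one-qubit marginals $\psi_u$. A pair that is not a block of $\psi$ has marginal $\psi_u\otimes\psi_v$, so it is not forced. A two-qubit block has a Schmidt decomposition $\sqrt{1-s}\,\ket{00}+\sqrt s\,\ket{11}$ in suitable local bases, with $s\le1/2$. If $s\le\theta$, then $\ket{00}$ violates the terms of this pair by at most $2(\sqrt\eta+\sqrt s)^2\le8\theta$, so the pair is not forced. Hence all forced pairs are blocks with $s>\theta$. In particular they are disjoint, and a net search finds for each of them a pure two-qubit state that violates its terms by at most $2\theta$.

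Delete the terms assigned to forced pairs. In each remaining term $c$, average over conjugation by the four Pauli operators on each of its qubits that belongs to a forced pair. The resulting term $c'$ acts trivially on those qubits, and $c\preceq16c'$.

We claim that some product state $\bigotimes_u\varrho_u$ violates each $c'$ by at most $9\theta$. Keep the one-qubit blocks of $\psi$. On a block with $s\le\theta$ use $\ket{00}$. On an unforced block with $s>\theta$ use the product state found by the search, and on a forced block use $\I/2\otimes\I/2$. In every case $\varrho_u\preceq\psi_u/\theta$. Terms assigned to unforced blocks are unchanged and have violation at most $9\theta$. Any other remaining term is assigned to a pair $\{u,v\}$ that is not a block, and
\[
\Tr(c'\,\varrho_u\otimes\varrho_v)=\Tr(c\;\varrho_u\otimes\varrho_v)\le\theta^{-2}\Tr(c\;\psi_u\otimes\psi_v)\le\theta.
\]

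Apply Lemma~\ref{lem:product} to the terms $c'$ with $9\theta$ in place of $\eta$. Then overwrite each forced pair with its two-qubit state, which does not affect any $c'$. Since $c\preceq16c'$, the resulting paired state violates every original term by $O(n^{16}\theta\log^3(1/\theta))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2qsat}]
Let $W$ be the set of paired states. Choose $\eta=(\epsilon/n)^{C'}$, with the constant $C'$ so large that $\eta\le\epsilon/4$ and the bound of Lemma~\ref{lem:paired} is at most $\epsilon/2$. After repetition, that lemma gives an $(\eta,\epsilon/2)$-solver for $W$ with exponentially small failure probability. Its outputs have explicit profiles.

Apply Theorem~\ref{thm:local} with the full catalog, $a=\eta$, $b=\epsilon/2$ and $\delta=\eta/2$. By the theorem of Chen et al., some state in $W$ has $f=0=a-2\delta$. Since $D=O(n^2)$, the required accuracy is at least $(\epsilon/n)^C/m$ for a constant $C$, and the catalog has size $\poly(n,m,1/\epsilon)$. Unless a call to the solver fails or the oracle accepts earlier, the algorithm proposes a state with $f\le b+4\delta\le\epsilon$, which is accepted. Every trial is a mixture of outputs of the solver and states $(\I\pm V)/2^n$, and so is a mixture of paired states.
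\end{proof}

\end{document}
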